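# Per-Job Stochastic Scheduling in Fork-Join Queues with a Primary Server: Entropy Laws for Tails and Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading every job of a Fork-Join (FJ) queue over $N$ servers shortens its tasks, at the price of a synchronization penalty of order $\ln N$. We ask how much of this penalty remains when the servers are redrawn at random for each job. We assume identical servers, renewal arrivals, iid light-tailed task sizes, and a primary server that takes part in every job.

We show that $\ln N$ is replaced by a maximum entropy $H$. At a fixed load, the best per-job strategy lowers the asymptotic prefactor of the waiting time tail from $N$ to exactly $e^H$. In heavy traffic, the best scaled mean waiting time is proportional to $H$, to leading order for large $H$. If servers are used in a fixed order and the speedup is concave, the heavy-traffic $H$ is the entropy of the marginal speedups, and feedback cannot improve the leading term. In an unlimited ordered pool with bounded, strictly increasing, concave speedup, a mean waiting time of order $1/(1-\rho)$ at utilization $\rho$ is achievable if and only if this entropy is finite. Amdahl's law meets this condition, yet no fixed number of servers achieves that order.

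## I. Introduction

An FJ system divides each job into tasks, queues them at parallel servers, and waits for the last one. More servers mean smaller tasks, but also more queues that can hold the job up. The second effect is known to grow logarithmically with the number of servers [2]–[6].

KhudaBukhsh, Rizk, Frömmgen and Koeppl [1] study this trade-off through *stochastic strategies*. A random number $S$ is drawn, servers $1,\dots,S$ are used, and task times shrink by a factor $S^\varphi$. In their analysis the draw is frozen long enough for the system to reach steady state. Tail probabilities and means are then linear in the law of $S$. Without a budget constraint, a fixed number of servers is therefore optimal.

We ask what happens if the same draw is repeated for every job. At first sight little can be gained. Server 1 handles all jobs, and every job that uses fewer servers gives it more work. We show, however, that rare narrow jobs buy spare capacity for the other servers at well-defined prices. Spending this budget well is a source coding problem, and its value is an entropy.

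Our contributions are the following. **(1)** We find the exact optimal tail prefactor over per-job strategies at a fixed load, and a strategy attaining it. **(2)** We bound the optimal heavy-traffic mean from both sides, and the bounds agree to leading order in the entropy. **(3)** For ordered pools with concave speedup, we extend the leading term of the lower bound to strategies with feedback. We deduce exactly when an unlimited pool with bounded speedup has a bounded penalty.

Sect. II sets up the model. Sect. III treats tails and Sect. IV treats means. Sect. V evaluates the results for specific speedups. Related work and conclusions follow in Sects. VI and VII, and Sect. VIII contains the proofs.

## II. Fork-Join Systems with Per-Job Scheduling

We write $[N]=\{1,\dots,N\}$ and $w(A)=\sum_{n\in A}w_n$, and use $\mathbf 1(\cdot)$ for indicators.

### A. System description

There are $N$ first-come-first-served, work-conserving servers. A family $\mathcal A$ of subsets of $[N]$ lists the sets on which a job may run. We assume that $[N]\in\mathcal A$ and that **every set in $\mathcal A$ contains server 1**, the primary. Put $\mathcal A'=\mathcal A\setminus\{[N]\}$. Each set has a speed $r(A)$, with $r([N])=1$ and $0<r(A)<1$ on $\mathcal A'$.

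Job $i\in\mathbb Z$ runs on a set $A_i$ and brings work $a_{n,i}X_{n,i}$ to server $n$, where
$$a_{n,i}=\mathbf 1(n\in A_i)/r(A_i).$$
The $X_{n,i}$ are iid copies of a variable $X\ge0$ with a density, mean $1$ and variance $\nu_X^2$. We assume that the set on which $\alpha(t)=\mathrm E[e^{tX}]$ is finite is an open interval containing $0$.

The time between jobs $i$ and $i+1$ is $T_i$. These times are iid copies of $T$, independent of the task sizes. We put $\beta(t)=\mathrm E[e^{-tT}]$ and assume $\rho=1/\mathrm E[T]\in(0,1)$. As in [1], the steady-state waiting time is
$$W=\max_n W_n,\qquad W_n=\sup_{k\ge0}\sum_{i=-k}^{-1}(a_{n,i}X_{n,i}-T_i).\tag{1}$$
The theorems also hold if a job waits only for the servers it uses (Remark 2).

We distinguish three kinds of strategy.

- A **frozen** strategy draws one set from a law $f$ on $\mathcal A$ and uses it for all jobs.
- A **per-job** strategy draws the $A_i$ iid from $f$.
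- An **adaptive** strategy is any rule for which $(A_i,(X_{n,i})_n,T_i)_{i}$ is stationary and $((X_{n,i})_n,T_i)$ is independent of the pair formed by $A_i$ and the history before job $i$.

In the first two, the draws are independent of task sizes and arrivals. An adaptive strategy may observe all workloads, but not the task sizes of the current job.

We use two running examples. In both, $r(A)=r(|A|)$, where $r(s)$ is concave and strictly increasing with $r(0)=0$.

- The **ordered pool** has $\mathcal A=\{[1],\dots,[N]\}$. With $r(s)=(s/N)^\varphi$, this is the scaling model of [1] in rescaled time.
- The **helper pool** allows every set that contains server 1.

### B. Prices and their entropy

Let $v:\mathcal A\to[0,1]$ satisfy $v([N])=1$ and $v<1$ on $\mathcal A'$. Define
$$\mathcal K(v)=\{w\ge0:\ w([N])=1,\ w(A)\ge v(A)\text{ for all }A\in\mathcal A\},$$
$$H(v)=\max_{w\in\mathcal K(v)}\sum_n w_n\ln\frac1{w_n}.$$
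The set $\mathcal K(v)$ is the core of the cooperative game $v$. Clearly $H(v)\le\ln N$, with equality exactly when the uniform vector lies in the core. For $z\in[0,\infty)^{\mathcal A'}$, put
$$x_n(z)=\sum_{A\in\mathcal A'}z_A\bigl(v(A)-\mathbf 1(n\in A)\bigr).$$

**Lemma 1.** *For every $z\ge0$ we have $\sum_ne^{-x_n(z)}\ge e^{H(v)}$. The entropy maximizer $w^*$ is strictly positive. There is a $z^*\ge0$, vanishing wherever $v$ does, such that*
$$x_n(z^*)=\ln(1/w_n^*)-H(v)\qquad\text{for all }n.\tag{2}$$

**Interpretation.** Read $w\in\mathcal K(r)$ as prices for server time. Whichever set a job uses, its mean priced work $w(A)/r(A)$ is at least $1$. Spare capacity can thus be moved between servers only within a fixed budget. Roughly speaking, each server's waiting time tail is exponentially small in its spare capacity. Keeping the sum of these tails small is a Kraft inequality, with spare capacities as code lengths.

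## III. Waiting Time Tails at a Fixed Load

Let $\psi(\sigma)$ be the probability of waiting longer than $\sigma$ in a single queue with service times $X$ and inter-arrival times $T$.

**Theorem 1.** *In the system of Sect. II-A, suppose that $\alpha(\theta)\beta(\theta)=1$ for some $\theta>0$. Define*
$$v(A)=\frac{\alpha(\theta)-1}{\alpha(\theta/r(A))-1},$$
*with $v(A)=0$ if the denominator is infinite. Then*
$$\lim_{\sigma\to\infty}\ \inf_{\text{frozen}}\frac{\mathrm P(W>\sigma)}{\psi(\sigma)}=N,
\qquad
\lim_{\sigma\to\infty}\ \inf_{\text{per-job}}\frac{\mathrm P(W>\sigma)}{\psi(\sigma)}=e^{H(v)}.$$
*The second limit is attained by the strategy*
$$f_A=\frac{\kappa\,v(A)z_A^*}{\sigma}\quad(A\in\mathcal A'),\qquad \kappa=\frac{(\alpha\beta)'(\theta)}{1-\beta(\theta)},\tag{3}$$
*with the remaining mass on $[N]$.*

The proof in Sect. VIII first shows that a competitive strategy uses narrow sets with probability $O(1/\sigma)$. It then computes the exact tail of every such strategy and optimizes by Lemma 1.

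**Example: The ordered pool.** Let $X$ and $T$ be exponential. Then $\theta=1-\rho$, $\kappa=1/\rho$ and
$$v(A)=\Bigl(1-\frac{1-r(A)}\rho\Bigr)^+ .$$
The optimal prices are capped marginal speedups,
$$w_n^*=\min\Bigl\{t,\ \frac{r(n)-r(n-1)}\rho\Bigr\},\tag{4}$$
where $t$ makes them sum to one.

To check this, note that (4) lies in the core and is nonincreasing in $n$. If $w_s^*>w_{s+1}^*$, no coordinate after $s$ is capped, so the constraint for $[s]$ is tight. The multipliers $z_{[s]}^*=\ln(w_s^*/w_{s+1}^*)$ therefore satisfy the optimality conditions (8) of Sect. VIII.

**Optimal strategy.** In this example a job should use $s<N$ servers with probability $v([s])\ln(w_s^*/w_{s+1}^*)/(\rho\sigma)$. By (4), the prefactor is strictly below $N$ if and only if
$$\rho>N\bigl(1-r(N-1)\bigr).$$
Under linear scaling this never happens, which agrees with the advice of [1] to use all servers. Under $r(s)=(s/N)^\varphi$, the threshold tends to $\varphi$ as $N$ grows.

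**Example: The helper pool.** Keep $X$ and $T$ exponential. Concavity gives $1-r(N-j)\ge j(1-r(N-1))$, so only the constraints for omitting a single helper matter. Hence
$$w_2^*=\dots=w_N^*=\min\Bigl\{\frac1N,\ \frac{1-r(N-1)}\rho\Bigr\}.\tag{5}$$
For $r(s)=(s/N)^\varphi$ and $\rho>\varphi$, the prefactor drops from $N$ to order $N^{\varphi/\rho}$.

## IV. Mean Waiting Times in Heavy Traffic

Now let $T=(1+\delta)U$, where $U\ge0$ has a fixed law with mean $1$ and variance $\nu_T^2<\infty$. We let $\delta=1/\rho-1$ tend to zero, and strategies may depend on $\delta$. Write
$$H^+=H+\ln(1+H)+2.$$

### A. General pools – Per-job strategies

**Theorem 2.** *In the system of Sect. II-A, with $H=H(r)$,*
$$\nu_X^2H\le\liminf_{\delta\to0}\ \inf_{\text{per-job}}2\delta\,\mathrm E[W]\le\limsup_{\delta\to0}\ \inf_{\text{per-job}}2\delta\,\mathrm E[W]\le\bigl(\nu_X\sqrt{H^+}+\nu_T\bigr)^2.\tag{6}$$
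*The best frozen strategy satisfies the same bounds with $\ln N$ in place of $H$.*

See Sect. VIII for the proof. Both ends of (6) equal $\nu_X^2H+O(1+\sqrt H)$. In the two examples, the prices that determine $H(r)$ are (4) and (5) with $\rho=1$.

### B. Ordered pools – Feedback and unlimited servers

A scheduler that watches the queues might be expected to do much better than one that tosses coins. In an ordered pool it cannot.

We now also allow $N=\infty$. A job may then use any finite set $[s]$, the maximum in (1) is a supremum, and $r(s)\uparrow1$.

**Theorem 3.** *Take an ordered pool of $N\le\infty$ servers, with $r$ concave and strictly increasing, $r(0)=0$ and $\sup r=1$. Let*
$$w_s=r(s)-r(s-1),\qquad H=\sum_sw_s\ln(1/w_s).$$

*(a) If $H<\infty$, per-job strategies achieve the upper bound in (6).*

*(b) There is a universal constant $C$ such that*
$$\liminf_{\delta\to0}\ \inf_{\text{adaptive}}2\delta\,\mathrm E[W]\ge\nu_X^2\Bigl(H-\tfrac32\ln(1+H)-C\Bigr).\tag{7}$$
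*If $H=\infty$, the left side is infinite.*

*(c) If $N=\infty$, then $\inf_{\text{frozen}}\delta\,\mathrm E[W]\to\infty$.*

Thus an unlimited pool admits $\mathrm E[W]=O(1/\delta)$ if and only if $H<\infty$. In that case independent draws suffice.

Part (b) rests on the ordering. Servers $1,\dots,s$ all receive every job that server $s$ receives. So the spare capacity of server $s$ must absorb the largest of $s$ independent fluctuations, whatever the scheduler knows about the past. Sect. VIII makes this precise.

## V. Evaluation for Specific Speedups

The values below come from the limit formulas, not from simulation.

**Power-law scaling, tails.** Let $X$ and $T$ be exponential, with $\varphi=0.2$ and $\rho=0.9$. For $N=10$, the frozen prefactor $10$ falls to about $4.6$ in the ordered pool and $2.6$ in the helper pool. In a helper pool with $N=1000$, it falls from $1000$ to about $7.9$.

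**Power-law scaling, means.** Consider the ratio of the best per-job mean to the best frozen mean, letting first $\delta\to0$ and then $N\to\infty$. In the helper pool, (5) gives $H=\varphi\ln N+O(1)$, so the ratio tends to $\varphi$.

In the ordered pool, comparison with an integral gives
$$0\le\sum_sw_s\ln s-\Bigl(\ln N-\frac{1-N^{-\varphi}}\varphi\Bigr)\le1.$$
By (14) below, $H$ has the same leading term. For fixed $\varphi$ the ratio therefore tends to $1$. If instead the total speedup $N^\varphi=e^t$ is held fixed, the ratio tends to $1-(1-e^{-t})/t$. This is about $0.28$ for a twofold speedup and $0.61$ for a tenfold one.

**Amdahl's law.** In an unlimited ordered pool with serial fraction $\eta\in(0,1)$, we have $r(s)=\eta s/(1-\eta+\eta s)$. Then $w_s=O(s^{-2})$, so $H<\infty$ and per-job scheduling achieves $\mathrm E[W]=O(1/\delta)$.

A frozen strategy is stable only if it uses more than $(1-\eta)/(\eta\delta)$ servers. Let $X$ be exponential. Raising the speed to $1$ and replacing each $T_i$ by its mean can only lower $\mathrm E[W]$, the latter by Jensen's inequality. This leaves independent D/M/1 queues with tails $(1-\gamma)e^{-\gamma x}$, where $\gamma\sim2\delta$. Hence every frozen strategy has
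$$\mathrm E[W]\ge(1-o(1))\,\frac{\ln(1/\delta)}{2\delta}.$$
Redrawing the number of servers thus gains an unbounded factor.

## VI. Related Work

The closest work is [1]. It treats per-job server selection without scaling, and scaling with a frozen selection, and it optimizes upper bounds. We combine the two mechanisms and prove lower bounds as well. A companion paper [7] extends the upper bounds to Markov-modulated systems.

Logarithmic growth for a fixed set of servers goes back to [2], [3], and martingale bounds appear in [4]. Sharp limits for many servers are proved in [5], [6]. In particular, the leading coefficient of our frozen benchmark agrees with the Brownian result of [5]. The model of [8] assigns a fixed number of tasks to random servers, without speedup.

Berg, Dorsman and Harchol-Balter [9] optimize the degree of parallelism under concave speedup, and report that mixing two widths helps only slightly. Their jobs split into equal pieces and may avoid any given server, so the effect studied here does not arise. We are not aware of an earlier entropy characterization of the FJ penalty.

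Several of our tools are borrowed. Dual prices as workload weights come from Harrison [10], and the core is a classical notion [11]. Lemma 1 is an instance of the duality between maximum entropy and code length [12]. Lower bounds obtained by making the common input deterministic are used in [2]. Inequality (14) is due, in essence, to Wyner [13] and to Alon and Orlitsky [14].

## VII. Conclusions

In FJ systems with a primary server, redrawing the servers for each job replaces $\ln N$ by the maximum entropy of a price vector. This holds exactly for the asymptotic tail prefactor, and to leading order for the heavy-traffic mean. In ordered pools with concave speedup, feedback leaves that leading order unchanged.

Our theorems are limits for a fixed pool and give no convergence rates. We have not determined the value of feedback for far tails or for unordered pools.

## VIII. Appendix

**Remark 1 (Standard facts).** Consider a random walk with iid steps $Y$. Let $V$ be its supremum and $O(x)$ its overshoot when it first exceeds $x\ge0$.

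- **(F1)** If $t>0$ and $\mathrm E[e^{tY}]\le1$, then $\mathrm P(V>x)\le e^{-tx}$. Suppose that $\mathrm E[e^{tY}]=1$ and that $Q(dy)=e^{ty}\mathrm P(Y\in dy)$ has a finite positive mean. Then $\mathrm P(V>x)=e^{-tx}\mathrm E_Q[e^{-tO(x)}]$. For non-lattice $Y$, the last expectation has a positive limit as $x\to\infty$ [15, Ch. XIII].
- **(F2)** If $\mathrm E[Y]>0$, then $\mathrm E[O(x)]\le\mathrm E[(Y^+)^2]/\mathrm E[Y]$ for all $x\ge0$ [16].
- **(F3)** If $\mathrm E[Y]=-\epsilon<0$, then $\mathrm E[V]\le\operatorname{Var}(Y)/(2\epsilon)$. For $Y=X-1-\epsilon$ and $\epsilon\downarrow0$, the variable $\epsilon V$ converges in law to an exponential with mean $\nu_X^2/2$ [15, Ch. X].
- **(F4)** The mean $g_s$ of the maximum of $s$ independent standard normals satisfies $g_s^2=2\ln s-\ln\ln s+O(1)$ as $s\to\infty$ [17, §28.6].

We also use Gibbs' inequality: for a probability vector $w$ and reals $x_n$,
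$$\sum_nw_n\ln(1/w_n)\le\sum_nw_nx_n+\ln\sum_ne^{-x_n}.$$

### Proof of Lemma 1

For $w\in\mathcal K(v)$ we have $\sum_nw_nx_n(z)=\sum_Az_A(v(A)-w(A))\le0$. Gibbs' inequality with $w=w^*$ gives the first claim.

Every set contains server 1, so the core contains all probability vectors close enough to $e_1=(1,0,\dots,0)$. In particular it contains a strictly positive vector. Entropy has infinite slope when one moves towards that vector from a point with a zero coordinate. Hence $w^*>0$.

The constraints are linear and entropy is concave. So the following conditions are necessary and sufficient for optimality: there are $z^*\ge0$ and $c\in\mathbb R$ with
$$\ln\frac1{w_n^*}+\sum_{A\in\mathcal A',\,A\ni n}z_A^*=c,\qquad z_A^*\bigl(w^*(A)-v(A)\bigr)=0.\tag{8}$$
Averaging the first equation against $w^*$ gives $c=H(v)+\sum_Az_A^*v(A)$, which yields (2). Finally, $z_A^*>0$ implies $v(A)=w^*(A)>0$. ∎

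### Proof of Theorem 1

To permit truncation, we allow a task on the set $A$ to take time $u_A(X)$. Here $u_{[N]}(x)=x$, and $u_A(x)>x$ for $x>0$ and $A\in\mathcal A'$. Put $\alpha_A(t)=\mathrm E[e^{tu_A(X)}]$.

**Lemma 2.** *Suppose every $\alpha_A$ is finite near $\theta$, and define $x_n$ using $v(A)=(\alpha(\theta)-1)/(\alpha_A(\theta)-1)$. Let $\sigma\to\infty$ along a sequence, with per-job strategies satisfying $\sigma f_A\to\kappa v(A)z_A$ for $A\in\mathcal A'$. Then*
$$\frac{\mathrm P(W_n>\sigma)}{\psi(\sigma)}\to e^{-x_n(z)},\qquad\frac{\mathrm P(W>\sigma)}{\psi(\sigma)}\to\sum_ne^{-x_n(z)}.$$

*Proof.* Let $Z_n$ be the random walk whose supremum is $W_n$. Put $m=(\alpha\beta)'(\theta)$, which is positive by strict convexity.

*Decay rates.* A step of $Z_n$ has moment generating function
$$\Phi_n(t)=\beta(t)\Bigl(1+\sum_{A\ni n}f_A(\alpha_A(t)-1)\Bigr).$$
Near $\theta$, both $\Phi_n-\alpha\beta$ and its derivative are $O(1/\sigma)$. Since $\sum_Af_A=1$,
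$$\sum_{A\ni n}\frac{f_A}{v(A)}=1-x_n(f/v),\tag{9}$$
where $f/v$ has coordinates $f_A/v(A)$. Therefore
$$\Phi_n(\theta)=1-(1-\beta(\theta))\,x_n(f/v)=1-\frac{m\,x_n(z)+o(1)}\sigma.$$
It follows that $\Phi_n(\theta_n)=1$ at a point $\theta_n=\theta+(x_n(z)+o(1))/\sigma$.

*One server.* Let $Q_\sigma$ be the step law of $Z_n$ tilted by $\theta_n$, and let $Q$ be the law of $X-T$ tilted by $\theta$. The mixture weights and the tilts differ by $O(1/\sigma)$, and all transforms are finite near $\theta$. Hence the total variation distance between $Q_\sigma$ and $Q$ is $O(1/\sigma)$. Moreover, $Q_\sigma$ has a bounded second moment, and its mean tends to $m$, the mean of $Q$.

Run the $Q_\sigma$-walk until it first exceeds $\sigma-\sqrt\sigma$, and let $D$ be $\sigma$ minus its position. By (F2), $D\in[\sqrt\sigma/2,\sqrt\sigma]$ with probability tending to one.

Couple the next $\lceil2\sqrt\sigma/m\rceil$ steps with those of a $Q$-walk independent of $D$. The coupling fails with probability $O(\sigma^{-1/2})$. By the law of large numbers, the $Q$-walk exceeds $\sqrt\sigma$ within these steps with probability tending to one. So, with probability tending to one, $O(\sigma)$ equals the overshoot of the $Q$-walk over $D$.

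By (F1), it follows that
$$\mathrm E_{Q_\sigma}[e^{-\theta O(\sigma)}]\to\lim_{x\to\infty}e^{\theta x}\psi(x)>0.$$
By (F2), replacing $\theta$ by $\theta_n$ on the left changes it by $O(1/\sigma)$. Now (F1) gives $\mathrm P(W_n>\sigma)\sim e^{-(\theta_n-\theta)\sigma}\psi(\sigma)$, which is the first claim.

*Two servers.* Put $\Psi(a,b)=\alpha(a)\alpha(b)\beta(a+b)$. At $(\theta,0)$ we have $\Psi=1$ and
$$\partial_b\Psi=1+\frac{\beta'(\theta)}{\beta(\theta)}<\frac{\alpha'(\theta)}{\alpha(\theta)}+\frac{\beta'(\theta)}{\beta(\theta)}=\partial_a\Psi=m.$$
Choose $0<p<q<1$ with $\partial_b\Psi(\theta,0)<pm$. Then $\Psi(\theta-pb,b)<1$ for some $b\in(0,\theta)$.

For $j\ne n$, the exponential moment of a step of $(\theta-pb)Z_j+bZ_n$ tends to $\Psi(\theta-pb,b)$. For large $\sigma$, (F1) therefore gives
$$\mathrm P\bigl(\exists k:\ Z_j(k)>\sigma,\ Z_n(k)>q\sigma\bigr)\le e^{-(\theta+(q-p)b)\sigma}.$$
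Suppose instead that $Z_n\le q\sigma$ when $Z_j$ first exceeds $\sigma$, and that $Z_n$ exceeds $\sigma$ later. By the strong Markov property and (F1), this has probability at most $e^{-\theta_j\sigma-\theta_n(1-q)\sigma}$.

These two events, together with those obtained by exchanging $j$ and $n$, cover $\{W_j>\sigma,W_n>\sigma\}$. Its probability is thus $o(\psi(\sigma))$. Bonferroni's inequalities give the second claim. ∎

*Frozen strategies.* It suffices to compare fixed sets. For $[N]$, Lemma 2 applied to the family $\{[N]\}$ gives the limit $N$. For $A\in\mathcal A'$ we have $X/r(A)-T\ge(X-T)/r(A)$. Hence $\mathrm P(W>\sigma)\ge\psi(r(A)\sigma)$, and the ratio diverges.

*Per-job strategies, upper bound.* Apply Lemma 2 to the sets with $v(A)>0$, taking $u_A(x)=x/r(A)$. Their transforms are finite near $\theta$ because the domain of $\alpha$ is open. By (2), the strategy (3) gives the limit $\sum_nw_n^*e^{H(v)}=e^{H(v)}$.

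*Per-job strategies, lower bound.* Take levels $\sigma\to\infty$ and strategies along which the ratio tends to some $L<\infty$. Fix $K>0$ and shorten the tasks to $u_A(x)=\min\{x/r(A),x+K\}$. This can only decrease $W$. Lemma 2 now applies to all sets, with a function $v_K$ satisfying $0<v_K<1$ on $\mathcal A'$.

We claim that $\sigma f_A$ is bounded for each $A\in\mathcal A'$. Otherwise, pass to a subsequence on which it diverges, and fix $B>0$. Consider the strategy that puts mass $\kappa v_K(A)B/\sigma$ on $A$ and the rest on $[N]$. Eventually, the tasks of server 1 under $f$ are stochastically larger than under this strategy. Lemma 2 then gives $L\ge e^{B(1-v_K(A))}$ for every $B$, a contradiction.

We may therefore pass to a subsequence on which $\sigma f_A$ converges for all $A\in\mathcal A'$. Lemmas 2 and 1 give $L\ge e^{H(v_K)}$.

As $K\to\infty$, monotone convergence gives $v_K\to v$. For fixed $\epsilon\in(0,1)$, the vector $(1-\epsilon)w^*+\epsilon e_1$ gives each $A\in\mathcal A'$ mass strictly above $v(A)$. It thus lies in $\mathcal K(v_K)$ for large $K$. Letting $\epsilon\to0$ shows that $\liminf_KH(v_K)\ge H(v)$, so $L\ge e^{H(v)}$. ∎

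### Proof of Theorem 2

Write $a_n=a_{n,0}$ and $\bar a_n=\mathrm E[a_n]$. Let $d_n=1+\delta-\bar a_n$ be the spare capacity of server $n$.

**Lemma 3.** *Let $w$ be a finite or infinite positive probability vector with entropy $H<\infty$, and put $\ell_n=\ln(1/w_n)$. Suppose that for each fixed $q>0$ and all small $\delta$ there is a per-job strategy using only servers in a finite set $[M_\delta]$. Suppose also that the $a_n$ are bounded by a constant and that, uniformly in $n\le M_\delta$,*
$$\delta\ell_n\to0,\qquad\mathrm E[(a_n-1)^2]\to0,\qquad d_n\ge\delta\bigl(1+q(\ell_n-H)-o(1)\bigr).\tag{10}$$
*Then the upper bound in (6) holds.*

*Proof.* Put $b=1+\ln(1+H)$, and take $p,q>0$ with $p+q(H+b)<1$. With $\tau=1+\delta-p\delta$,
$$W\le\sup_k\sum_{i=-k}^{-1}(\tau-T_i)+\max_{n\le M_\delta}V_n,\qquad V_n=\sup_k\sum_{i=-k}^{-1}(a_{n,i}X_{n,i}-\tau).$$
By (F3), the first term has mean at most $(1+\delta)^2\nu_T^2/(2p\delta)$.

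For small $\delta$, the steps defining $V_n$ have mean at most $-q\delta(\ell_n+b)$. Their variances tend to $\nu_X^2$ uniformly in $n$, and their absolute values are at most a constant times $X_{n,i}+1$. Fix $\epsilon>0$. Taylor's theorem gives a $t_0>0$ such that, for small $\delta$, all $n\le M_\delta$ and $0\le t\le t_0$,
$$\ln\mathrm E[e^{t(a_nX_{n,0}-\tau)}]\le-tq\delta(\ell_n+b)+(1+\epsilon)\nu_X^2t^2/2.$$
The right side vanishes at $t=\gamma(\ell_n+b)$, where $\gamma=2q\delta/((1+\epsilon)\nu_X^2)$. By (10), all these values are eventually below $t_0$. For $x\ge1$, (F1) now gives
$$\mathrm P\Bigl(\max_nV_n>x/\gamma\Bigr)\le\sum_nw_n^xe^{-bx}\le e^{-bx}.$$
Hence $\mathrm E[\max_nV_n]\le(1+e^{-b}/b)/\gamma$. Letting $\epsilon\to0$, we obtain
$$\limsup_{\delta\to0}2\delta\,\mathrm E[W]\le\frac{\nu_T^2}p+\frac{\nu_X^2(1+e^{-b}/b)}q.$$
Let $q\uparrow(1-p)/(H+b)$, and note that $(H+b)(1+e^{-b}/b)\le H+b+e^{-1}\le H^+$. The bound is then at most $\nu_T^2/p+\nu_X^2H^+/(1-p)$. Its infimum over $p\in(0,1)$ is $(\nu_T+\nu_X\sqrt{H^+})^2$. ∎

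*Upper bound.* Apply Lemma 1 with $v=r$, and set $f_A=\delta q\,r(A)z_A^*$ on $\mathcal A'$. By (9) and (2),
$$\bar a_n=1-\delta q\bigl(\ln(1/w_n^*)-H\bigr).$$
Since also $f_{[N]}\to1$, Lemma 3 applies with $w=w^*$.

*Lower bound.* Take $\delta\to0$ and strategies along which $\delta\,\mathrm E[W]\to L<\infty$. Condition on all task sizes and apply Jensen's inequality to (1). This gives
$$\mathrm E[W]\ge\mathrm E\bigl[\max_n\bar V_n\bigr],\qquad\bar V_n=\sup_k\sum_{i=-k}^{-1}(\bar a_nX_{n,i}-1-\delta).$$
The $\bar V_n$ are independent, and their finiteness forces $d_n>0$.

The inequality $d_1>0$ reads $\sum_{A\in\mathcal A'}f_A(1/r(A)-1)<\delta$. So $f_A=O(\delta)$ on $\mathcal A'$, and therefore $\bar a_n\to1$ and $d_n=O(\delta)$. Pass to a subsequence on which $d_n/\delta\to y_n$ for all $n$. Since $\sum_nw_n^*\bar a_n=\sum_Af_Aw^*(A)/r(A)\ge1$, we have
$$\sum_nw_n^*y_n\le1.\tag{11}$$

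Let $\mathcal E_n$ be independent unit exponentials and put $J=\max_n\mathcal E_n/y_n$. By (F3) and Fatou's lemma, $2L\ge\nu_X^2\mathrm E[J]$. In particular, every $y_n$ is positive.

The distribution function $F$ of $J$ satisfies $-\ln F(x)\ge\sum_ne^{-y_nx}$, and $F(J)$ is uniform on $(0,1)$. Jensen's inequality therefore gives the Kraft inequality
$$\sum_ne^{-y_n\mathrm E[J]}\le\mathrm E[-\ln F(J)]=1.$$
Gibbs' inequality and (11) now yield $H\le\mathrm E[J]\sum_nw_n^*y_n\le\mathrm E[J]$. Thus $2L\ge\nu_X^2H$.

*Frozen strategies.* For small $\delta$, the only stable fixed set is $[N]$. Apply the bounds just proved to $\mathcal A=\{[N]\}$, for which $H=\ln N$. ∎

### Proof of Theorem 3

**Part (a).** By concavity, $\ell_s=\ln(1/w_s)$ is nondecreasing. We first choose $M=M_\delta$ with
$$\delta\ell_M\to0,\qquad1-r(M)=o(\delta).\tag{12}$$
For finite $N$, take $M=N$. For $N=\infty$, let $R(t)=\sum_{s:\ell_s>t}w_s\ell_s$, which decreases to zero because $H<\infty$. Put $\epsilon=\sqrt\delta+\sqrt{R(\delta^{-1/2})}$, and let $M$ be the largest $s$ with $\ell_s\le\epsilon/\delta$. Then $\delta\ell_M\le\epsilon\to0$. Since $\epsilon/\delta\ge\delta^{-1/2}$, we also have
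$$1-r(M)\le(\delta/\epsilon)\,R(\epsilon/\delta)\le\delta\epsilon.$$

Let a job use $s<M$ servers with probability
$$f_s=\delta q\,r(s)(\ell_{s+1}-\ell_s),$$
and $M$ servers otherwise. Then $1-f_M=\delta q\sum_{s\le M}w_s(\ell_M-\ell_s)\to0$. For $n\le M$,
$$\bar a_n=\delta q(\ell_M-\ell_n)+\frac{f_M}{r(M)}=\frac{1+\delta q\sum_{s\le M}w_s\ell_s}{r(M)}-\delta q\ell_n.$$
By (12), this is at most $1+\delta q(H-\ell_n)+o(\delta)$, uniformly in $n$. Moreover, $a_n\le1/r(1)$, and $a_n=1/r(M)$ with probability $f_M$. So (10) holds and Lemma 3 applies.

**Part (b).** Take $\delta\to0$ and adaptive strategies along which $\delta\,\mathrm E[W]\to L<\infty$.

*The budget.* By (1) and the definition of an adaptive strategy, $\mathrm E[W]\ge-kd_1$ for every $k$. Hence $d_1\ge0$. In an ordered pool, $a_1\ge a_2\ge\cdots$ and $\sum_nw_na_n=1$. Therefore
$$0\le d_1\le d_2\le\cdots,\qquad\sum_nw_nd_n=\delta.$$
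In particular, $d_s\le\delta/w_s$. Pass to a subsequence on which $d_s/\delta\to y_s$ for every $s$. Fatou's lemma gives $\sum_sw_sy_s\le1$.

Fix $s$. Since $a_1\ge1$,
$$\mathrm E|a_s-1|\le\mathrm E[a_1-1]+\mathrm E[a_1-a_s]\le\delta+\delta/w_s.$$
As $a_s$ is bounded, $\mathrm E[(a_s-1)^2]\to0$.

*A window of $k$ jobs.* Let all sums run over $-k\le i\le-1$. For $n\le s$ we have $a_{n,i}\ge a_{s,i}$, and so
$$W_n\ge\sum(a_{s,i}-T_i)+\sum(X_{n,i}-1)+\sum(a_{s,i}-1)(X_{n,i}-1).\tag{13}$$
Take $k=\lceil t^2/\delta^2\rceil$ with $t>0$ fixed. The three sums behave as follows.

- The first does not depend on $n$ and has mean $-kd_s$.
- The maximum of the second over $n\le s$ has mean $(\nu_Xg_s+o(1))\sqrt k$, by the central limit theorem and boundedness of the normalized second moments.
- The third is a sum of martingale differences, with second moment $k\nu_X^2\mathrm E[(a_s-1)^2]=o(k)$. Its largest absolute value over $n\le s$ therefore has mean $o(\sqrt k)$.

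Maximize (13) over $n\le s$, take expectations and multiply by $\delta$. In the limit,
$$L\ge t\nu_Xg_s-t^2y_s\qquad\text{for all }t>0.$$
Hence $\nu_X^2g_s^2\le4Ly_s$. Summing against $w_s$ gives
$$2L\ge\frac{\nu_X^2}2\sum_sw_sg_s^2.$$

*From ranks to entropy.* Put $G=\sum_sw_s\ln s$. The last inequality and (F4) show that $G<\infty$. We claim that
$$G\le H\le G+1+\ln(1+G).\tag{14}$$
The left inequality holds because $w$ is nonincreasing, so $w_s\le1/s$. The right one is trivial if $G=0$. Otherwise, use Gibbs' inequality with $x_s=(1+1/G)\ln s$, together with $\sum_ss^{-1-1/G}\le1+G$. In particular, $L<\infty$ forces $H<\infty$.

By (F4), there is a universal $C_0$ such that $g_s^2/2\ge\ln s-\frac12\ln(1+\ln s)-C_0$ for all $s\ge1$. Jensen's inequality and (14) give
$$\frac12\sum_sw_sg_s^2\ge G-\tfrac12\ln(1+G)-C_0\ge H-\tfrac32\ln(1+H)-C_0-1.$$
This proves (7).

**Part (c).** A fixed number $s$ of servers is stable only if $1/r(s)<1+\delta$. For any fixed $j$ and small $\delta$, every stable choice therefore has $s\ge j$. Since $r\le1$, its waiting time dominates that of $j$ unit-speed servers that receive every job. Theorem 2 gives $\liminf2\delta\,\mathrm E[W]\ge\nu_X^2\ln j$, and $j$ is arbitrary. ∎

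**Remark 2 (Waiting only for one's own servers).** Let $W'=\max_{n\in A_0}W_n$, so that $W_1\le W'\le W$. All upper bounds carry over to $W'$, and $W'=W$ for frozen strategies.

In the per-job lower bounds of Theorems 1 and 2, server 1 alone forces $f_{[N]}\to1$. Since $A_0$ is independent of the workloads, $\mathrm P(W'>x)\ge f_{[N]}\mathrm P(W>x)$ for all $x$. These bounds therefore carry over too.

In Theorem 3(b), use (13) with $n=1$ on the event $|A_0|<s$. This event has probability at most $\mathrm E[a_1-a_s]\to0$. The last two sums in (13) have second moments $O(k)$. By the Cauchy–Schwarz inequality, the expected loss is $o(\sqrt k)$, so (7) also holds for $W'$.
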